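# THE PRICE OF EXACT INDEPENDENCE FOR CONDITIONAL QUANTILE ESTIMATORS AT MANY POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Kernel estimators of a conditional quantile at distinct points are asymptotically independent. This paper determines how far that property can be strengthened to exact independence, at a fixed sample size $n$ and throughout the model, when randomization is allowed. Let the quantile function be $\beta$-Hölder on $[0,1]^d$, with the usual bounds on the design density and the conditional density. The pointwise minimax error of exactly independent estimators on a regular grid of $k\le n$ points is shown to be of order*

$$n^{-\beta/(2\beta+d)}+(k/n)^{1/2}+(k/n)^{2\beta/(2\beta+d)}.$$

*The last term dominates when $\beta<d/2$ and $\sqrt n\ll k\ll n$. It disappears if independence may fail by $e^{-n/6}$ in total variation. For a scalar covariate and separated points, under standard smoothness conditions, the undersmoothed kernel estimators are shown to be equivalent to exactly independent estimators if and only if $k=o(\sqrt n)$. Applications to prediction intervals and independent subsamples are given.*

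**Keywords:** *Conditional quantile, kernel estimation, exact independence, minimax lower bound, sample splitting.*

**MSC:** *primary 62G08, 62C20, secondary 62E20, 41A17.*

## 1. Introduction

Estimates of a quantile curve at different points are easiest to combine when they are independent. Schuster [18] proved that kernel regression estimates at finitely many distinct points have a normal limit with a diagonal covariance matrix. Salha [16] proved the corresponding theorem for the conditional quantile estimator of Samanta [17]. Bahadur representations for local quantile estimators appear in [5] and [8], and Gaussian approximations of series quantile processes in [3]. A general argument for asymptotic independence is given in [4]. All these results are approximations. In a sample of fixed size, even the counts in disjoint windows are dependent.

There are two classical ways to remove the dependence. Sample splitting [9] is exact, but leaves $n/k$ observations for each of $k$ points. The optimal error $n^{-\beta/(2\beta+d)}$ of [19] and [8] then becomes $(k/n)^{\beta/(2\beta+d)}$. Poissonization [13] avoids that loss, but it needs an unbounded sample size, so with $n$ observations it is again approximate. More recently, data thinning [11] has produced exactly independent pieces in many parametric families. Its construction for the nonparametric family is sample splitting. We know of no earlier determination of the minimax cost of exact independence at a growing number of points.

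Theorem 3 finds this cost, up to constants, for regular grids and Hölder classes of every smoothness and dimension. Theorem 4 shows that the estimator of [16], at separated points, can be made exactly independent by a negligible change precisely when $k=o(\sqrt n)$. Theorem 5 shows that the limit is lower if one wants independent subsamples from the windows. For windows of probability of order $a_n=n^{-\delta}$, with $0<\delta<2/3$, a fixed fraction of the data can be kept precisely when $k=O(a_n^{-1/2})$. The constructions are randomized, and the lower bounds allow randomization.

The lower bounds start from the fact that the law of a statistic is a polynomial in the sampling distribution [12]. For independent statistics, the degrees must add up to at most $n$. Several further tools are borrowed from the polynomial method for quantum algorithms [1]. Nayak and Wu [15] used Bernstein's inequality to bound the query complexity of the median. Our Lemma 4 is a monotone version of amplitude estimation [7], built from bell-shaped kernels as in [2]. The selection rule of Theorem 5 translates a search procedure of de Graaf and de Wolf [10]. Binomial analogues of Lemma 2 appear in [6], and the search over successively finer nets follows Le Cam [14]. All our procedures are classical.

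Section 2 gives the definitions, and Section 3 the conditions and auxiliary results. The main theorems are proved in Section 4. Section 5 contains the applications and Section 6 concludes. The lemmas are proved in the Appendix.

## 2. Basic Definitions

Let $Z_j=(X_j,Y_j)$, $1\le j\le n$, be i.i.d. with distribution $P$. When they exist, $f(x,y)$, $g(x)$ and $f(y\mid x)$ are the joint, marginal and conditional densities, and $F(x,y)$ and $F(y\mid x)$ are the distribution functions. The level $0<\alpha<1$ is fixed. The covariate is scalar except in Definition 3 and Theorem 3. The positive constants $c$ and $C$ may change from line to line.

**Definition 1.** The conditional quantile $q(x)$ solves $F(q(x)\mid x)=\alpha$. For a probability density $\phi$ with distribution function $\Phi$, and a bandwidth $a=a_n$, its kernel estimator is

$$q_n(x)=\inf\Big\{y:\sum_{j=1}^n\phi\Big(\frac{x-X_j}{a}\Big)\Big[\Phi\Big(\frac{y-Y_j}{a}\Big)-\alpha\Big]\ge0\Big\}.$$

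Estimators may take the values $\pm\infty$.

**Definition 2.** A statistic is a function of the sample and of independent auxiliary randomness whose law does not depend on $P$. Statistics $T_1,\dots,T_k$ are *exactly independent on a class* if they are mutually independent under each $P$ in that class. If no class is named, the class of all distributions is meant.

**Definition 3.** Let $\beta>0$, $\ell=\lceil\beta\rceil-1$ and $b=\min(\alpha,1-\alpha)/2$. The class $\mathcal P=\mathcal P(\beta,d)$ consists of the distributions on $[0,1]^d\times\mathbf R$ such that:

i. $1/2\le g\le2$.

ii. $f(y\mid x)\ge1/2$ whenever $|y-q(x)|\le b$.

iii. The partial derivatives of $q$ of orders $0,\dots,\ell$ are bounded by 1, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant 1.

For $k=l^d$, let $x_1,\dots,x_k$ be the centres of the cubes of side $1/l$ that partition $[0,1]^d$. Then $R(n,k)$ is the infimum of the $r>0$ for which some $T_1,\dots,T_k$, exactly independent on $\mathcal P$, satisfy

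$$\sup_{P\in\mathcal P}\ \max_i\ \Pr\nolimits_P\{|T_i-q(x_i)|>r\}\le1/10.\tag{1}$$

**Definition 4.** A function of the sequences $(z_1,\dots,z_M)$, $0\le M\le n$, has *degree at most $\nu$ on a set $A$* if it has the form

$$\sum_{r=0}^{\nu}\ \sum_{j_1,\dots,j_r\le M\ \text{distinct}}c_r(z_{j_1},\dots,z_{j_r}),$$

where each $c_r$ is bounded and measurable, vanishes outside $A^r$, and does not depend on $M$.

Merging repeated indices shows that the degree of a product on $A$ is at most the sum of the degrees.

## 3. Preliminary Theorems and Lemmas

The following conditions concern the kernel estimator only. The points $x_1,\dots,x_k$ and their number may depend on $n$. Write $N=na$, $q_i=q(x_i)$ and $f_i=f(x_i,q_i)$.

1. The derivatives $\partial^{r+s}F/\partial x^r\partial y^s$ exist and are bounded for $(r,s)=(1,2),(2,0),(2,1),(3,0)$.
2. The derivatives $g'$ and $g''$ exist and are bounded.
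3. The density $\phi$ is bounded, with mean zero and finite variance.
4. $a=n^{-\delta}$, where $1/5<\delta<1$.
5. The numbers $f_i$ are bounded away from zero, uniformly in $i$ and $n$.
6. There are disjoint intervals $I_1,\dots,I_k$ with $\sqrt N\max_i\int_{\{u:\,x_i-au\notin I_i\}}\phi(u)\,du\to0$.

The hypotheses of Theorem 6 in [16] imply all six. In particular, for fixed distinct points the integrals in Condition 6 can be made $O(a^2)$. Condition 6 also holds if $\phi$ is supported in $[-1,1]$ and the gaps between the points exceed $2a$.

For a given index $i$, put

$$\psi_y(Z)=\phi\Big(\frac{x_i-X}{a}\Big)\Big[\Phi\Big(\frac{y-Y}{a}\Big)-\alpha\Big],\qquad \xi=\frac1{\sqrt N}\sum_{j=1}^n\psi_{q_i}(Z_j),\qquad \sigma_i^2=\alpha(1-\alpha)g(x_i)\int\phi^2.$$

Two classical theorems will be used.

**Theorem 1 (Bernstein's Inequality).** If $G$ is a trigonometric polynomial of degree at most $\nu$ and $|G|\le1$, then $|G^{(r)}|\le\nu^r$ for all $r\ge1$.

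**Proof.** See [21, Chapter X].

**Theorem 2 (Lindeberg's Theorem).** For each $n$, let $W_{n1},\dots,W_{nn}$ be i.i.d., with $\|W_{n1}\|_\infty=o(\sqrt n)$, $\sqrt n\,EW_{n1}\to s$ and $\operatorname{Var}W_{n1}\to1$. Then $n^{-1/2}\sum_jW_{nj}\xrightarrow{D}N(s,1)$.

**Proof.** This is a special case of [20, Proposition 2.27].

The first lemma is the main tool for the lower bounds.

**Lemma 1.** Let $e_1,\dots,e_k$ be bounded functions with $\int e_i\,dP=0$ and $\int e_i^2\,dP=1$. For $\lambda=(\lambda_i,\lambda_i')_{i\le k}\in\mathbf R^{2k}$ and $\theta\in\mathbf R$, define

$$dP_\lambda=\Big\{1+\sum_i\big[\lambda_ie_i+\lambda_i'(e_i^2-1)\big]\Big\}dP,\qquad dP_{i,\theta}=(\cos\theta+e_i\sin\theta)^2\,dP.$$

Suppose that $T_1,\dots,T_k$ are independent under $P_\lambda$ for all $\lambda$ near zero. Then there are integers $\nu_i\ge0$ with $\sum_i\nu_i\le n$ such that, for every measurable $E$, every $\theta$ and every $r\ge1$,

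$$\Big|\frac{d^r}{d\theta^r}\Pr\nolimits_{P_{i,\theta}}\{T_i\in E\}\Big|\le(2\nu_i)^r.$$

The next three lemmas are used in the constructions. Write $(M)_r=M(M-1)\cdots(M-r+1)$.

**Lemma 2.** Let $0<\varepsilon\le1/2$ and $t=\lfloor(1-\varepsilon)n\rfloor$. Suppose that the integer $D\ge2$ satisfies

$$D\log(90/\varepsilon)+\log(3\sqrt n)\le\varepsilon^2n/16.\tag{2}$$

Then there is a random variable $M\in\{0,\dots,n\}$ with $E(M)_r=t^r$ for $0\le r\le D$.

For large $n$, one may take $\varepsilon=1/2$ and $D=\lfloor n/400\rfloor$. If $D=o(n)$, one may let $\varepsilon\to0$.

**Lemma 3.** Let $M$ be as in Lemma 2 and independent of the sample. Let $G_i$ have degree at most $\nu_i$ on $A_i$, where the $A_i$ are disjoint and $\sum_i\nu_i\le D$. Then, under every $P$,

$$E\prod_iG_i(Z_1,\dots,Z_M)=\prod_iEG_i(Z_1,\dots,Z_M).$$

Also, for bounded $\psi$, the sum $\sum_{j\le M}\psi(Z_j)$ has mean $tE\psi$ and variance $tE\psi^2$.

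**Lemma 4.** For each integer $m\ge1$ there is a polynomial $H_m:[0,1]^2\to[0,1]$, of degree at most $m$ in each variable and nondecreasing in the first, such that, with an absolute constant $C$,

$$|H_m(u,v)-\mathbf 1\{u>v\}|\le\frac{C}{m|\sqrt u-\sqrt v|},\qquad u\ne v.$$

The last lemma collects standard expansions.

**Lemma 5.** Under Conditions 1–5, the following hold along every sequence of indices $i=i_n$.

i. The $\sigma_i$ are bounded above and away from zero. Moreover $E\psi_{q_i}=O(a^3)$, $E\psi_{q_i}^2=a\sigma_i^2+O(a^2)$, and $\xi/\sigma_i\xrightarrow{D}N(0,1)$.

ii. For fixed $z$ and $y=q_i+z/\sqrt N$, we have $N^{-1/2}\sum_{j\le n}\psi_y(Z_j)=\xi+f_iz+o_p(1)$. Under Condition 6, the same expansion holds for $N^{-1/2}\sum_{j\le M}\psi_y(Z_j)\mathbf 1\{X_j\in I_i\}$, provided that $M\le n$ is independent of the sample and $EM/n\to1$.

iii. Suppose that, for each fixed $z$, the events $\{T\le q_i+z/\sqrt N\}$ and $\{\xi+f_iz\ge0\}$ differ with probability $o(1)$. Then $\sqrt N(T-q_i)=-\xi/f_i+o_p(1)$. This applies to $T=q_n(x_i)$.

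## 4. Main Results

The first theorem concerns all estimators.

**Theorem 3.** Let $\beta>0$, $d\ge1$ and $k=l^d$, and put

$$\rho=n^{-\beta/(2\beta+d)}+(k/n)^{1/2}+(k/n)^{2\beta/(2\beta+d)}.$$

The following hold with constants depending only on $\alpha,\beta,d$.

i. $c\min(1,\rho)\le R(n,k)\le C\min(1,\rho)$. The upper bound is attained by estimators that are independent under every distribution.

ii. There are estimators satisfying (1) with $r=C\{n^{-\beta/(2\beta+d)}+(k/n)^{1/2}\}$ whose joint law, under every distribution, is within $e^{-n/6}$ of a product law in total variation.

**Proof.** *Step 1: The lower bound.* Let $T_1,\dots,T_k$ be exactly independent on $\mathcal P$ and satisfy (1). Let $P$ be uniform on $[0,1]^d\times[-\alpha,1-\alpha]$, so that $q=0$. Put

$$\gamma=\sqrt{\frac{1-\alpha}{1+\alpha}},\qquad v(y)=\begin{cases}\gamma,&y\le(1-\alpha)/2,\\-1/\gamma,&y>(1-\alpha)/2.\end{cases}$$

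Then $Ev(Y)=0$ and $Ev^2(Y)=1$. For a uniformly small function $w(x)$, let $\theta=\arctan\|w\|_2$ and consider the density

$$\cos^2\theta\,\{1+w(x)v(y)\}^2\tag{3}$$

with respect to $P$. Its Hellinger affinity with $P$ is $\cos\theta$. Its design density is $(1+w^2)\cos^2\theta$, and its quantile function is $Q\circ w$, where

$$Q(w)=-\alpha+\alpha\frac{1+w^2}{(1+\gamma w)^2}.$$

The function $Q$ is smooth near zero, with $Q(0)=0$ and $Q'(0)\ne0$.

Fix a smooth $u:\mathbf R^d\to[0,1]$, supported in $[-1,1]^d$, with $u(0)=1$. For $0<h\le1$, define

$$w_0(x)=\kappa h^\beta,\qquad w_i(x)=\kappa h^\beta u\big((x-x_i)/h\big),\quad 1\le i\le k,$$

and let $\theta_i=\arctan\|w_i\|_2$. The $\beta$-Hölder norms of $w_i$ and $Q\circ w_i$ are $O(\kappa)$, uniformly in $h$. So for a small fixed $\kappa$, the corresponding distributions (3) lie in $\mathcal P$ and $|Q(\kappa h^\beta)|\ge ch^\beta$. Take $h^\beta=C_1r$, with $C_1$ so large that $|Q(\kappa h^\beta)|>2r$. If this would require $h>1$, then $r>1/C_1$ and there is nothing to prove.

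Apply Lemma 1 with $e_i=w_i(x)v(y)/\|w_i\|_2$, $1\le i\le k$. The quantile function of $P_\lambda$ is smooth in $(x,\lambda)$ near $\lambda=0$ and vanishes at $\lambda=0$. Hence $P_\lambda\in\mathcal P$ for small $\lambda$, as the lemma requires.

Choose $i$ with $\nu_i\le n/k$. The distribution $P_{i,\theta_i}$ is (3) with $w=w_i$. By (1), the event $\{|T_i|\le r\}$ has probability at least $0.9$ under $P$ and at most $0.1$ under $P_{i,\theta_i}$. Therefore

$$0.8\le 2(n/k)\theta_i,\qquad 0.8\le(1-\cos^{2n}\theta_i)^{1/2}\le\sqrt n\,\theta_i.$$

The first inequality is Lemma 1, and the second is the affinity bound on total variation. Since $\theta_i\le Ch^{\beta+d/2}\le Cr^{(2\beta+d)/(2\beta)}$, they give

$$r\ge c(k/n)^{2\beta/(2\beta+d)},\qquad r\ge cn^{-\beta/(2\beta+d)}.$$

Next compare $P$ with (3) for $w=w_0$. The $k$ indicators $\mathbf 1\{|T_i|\le r\}$ are independent under both distributions. The two laws of each indicator have affinity at most $2\sqrt{0.1}$. Passing to a statistic cannot decrease affinity, so

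$$(1+\kappa^2C_1^2r^2)^{-n/2}=\cos^n\theta_0\le0.4^{k/2}.$$

Thus $r\ge c(k/n)^{1/2}$, and the lower bound is proved.

*Step 2: Blocks and cubes.* Let $K$ be a large constant, to be fixed in Step 4. The constants $c,C$ below do not depend on it. If $K\rho>1$, take $T_i=0$. Otherwise $n/k\ge K^2$. Put $\tau_s=2^{-s}$ and choose $S\ge0$ with $K\rho\le\tau_S<2K\rho$.

Partition $[0,1)^d$ into half-open cubes of side $h\asymp\tau_S^{1/\beta}$. By Taylor's theorem, $h$ can be chosen so that, for every $P\in\mathcal P$ and every cube, some polynomial $\zeta^*$ of degree at most $\ell$ satisfies

$$\|q-\zeta^*\|\le\tau_S.$$

Here $\|\cdot\|$ is the supremum norm on the cube. In particular $\|\zeta^*\|\le2$.

Each cube contains at most $B=\lceil hl\rceil^d$ grid points. Form $B$ disjoint blocks of $n'=\lfloor n/B\rfloor$ observations, and assign grid points in the same cube to different blocks. A block then serves at most $k'=\min(k,h^{-d})$ points, all in different cubes. Since $B\le2^d\max(1,kh^d)$,

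$$n'/k'\ge cn/k,\qquad n'h^d\ge c\min(nh^d,\,n/k).\tag{4}$$

Independently for each block, draw $M$ from Lemma 2 with sample size $n'$, $\varepsilon=1/2$ and $D=\lfloor n'/400\rfloor$. Keep the first $M$ observations of the block.

*Step 3: Comparisons.* Fix a grid point, together with its cube and its block. Divide the cube into equal subcubes on each of which every polynomial $\zeta$ of degree at most $\ell$ oscillates by at most $\|\zeta\|/2$. By scaling and equivalence of norms, the number of subcubes needed depends only on $\beta$ and $d$.

Let $m=\lfloor c_1n/k\rfloor$, where $c_1$ is a small constant fixed in Step 5, and let $m_s=\lceil m2^{-(S-s)/2}\rceil$ for $0\le s\le S$. For a function $\eta$ and a subcube $A$, set

$$U=\frac1{n'}\sum_{j\le M}\mathbf 1\{X_j\in A,\ Y_j\le\eta(X_j)\},\qquad V=\frac\alpha{n'}\sum_{j\le M}\mathbf 1\{X_j\in A\}.$$

A *comparison at level $s$* tosses a fresh coin. It declares $\eta$ high on $A$ with probability $H_{m_s}(U,V)$, and low otherwise. The comparison is *wrong* if it says low although $\eta\ge q+\tau_s$ throughout $A$, or says high although $\eta\le q-\tau_s$ throughout $A$.

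Suppose that $\eta\ge q+\tau_s$ on $A$, and let $p=\Pr\{X\in A\}\asymp h^d$. By Lemma 3 and Definition 3, $n'(U-V)$ has mean at least $tpb\tau_s/2$ and variance at most $tp$. The number of kept observations in $A$ has mean and variance $tp$. By Chebyshev's inequality, outside an event of probability $C/(tp\tau_s^2)$,

$$U-V\ge cp\tau_s,\qquad U,V\le2p,$$

and so $\sqrt U-\sqrt V\ge c\sqrt p\,\tau_s$. The other case is symmetric. Lemma 4 now gives

$$\Pr\{\text{the comparison is wrong}\}\le\frac{C}{n'h^d\tau_s^2}+\frac{C}{m_sh^{d/2}\tau_s}.\tag{5}$$

*Step 4: The estimator.* Let $\mathcal V_s$ be a maximal $\tau_s$-separated set among the polynomials of degree at most $\ell$ and norm at most 2. A candidate $\zeta\in\mathcal V_s$ *passes* if, on every subcube, comparisons at level $s$ declare $\zeta+3\tau_s$ high and $\zeta-3\tau_s$ low.

Suppose that none of these comparisons is wrong. Then $\zeta$ passes if $\|\zeta-\zeta^*\|\le\tau_s$. It fails if $\|\zeta-\zeta^*\|\ge10\tau_s$, because on some subcube $\zeta-\zeta^*$ has constant sign and modulus at least $5\tau_s$.

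Start from $\zeta_{-1}=0$. For $s=0,\dots,S$, test all members of $\mathcal V_s$ within $21\tau_s$ of $\zeta_{s-1}$. Let $\zeta_s$ be the first that passes, or $\zeta_{s-1}$ if none does. Set $T_i=\zeta_S(x_i)$. A volume bound shows that each level uses at most $C$ comparisons.

If $\|\zeta_{s-1}-\zeta^*\|\le20\tau_s$, then all candidates tested at level $s$ lie within $41\tau_s$ of $\zeta^*$, and one of them lies within $\tau_s$. The members of $\mathcal V_s$ within $41\tau_s$ of $\zeta^*$ form a nonrandom set of size at most $C$. Regard all coins as tossed in advance. If no comparison for these nonrandom sets is wrong, induction gives $\|\zeta_s-\zeta^*\|\le10\tau_s$ for all $s$. Summing the geometric series in (5) and using (4), we obtain

$$\Pr\{|T_i-q(x_i)|>11\tau_S\}\le C\Big\{\frac1{nh^d\tau_S^2}+\frac{k}{n\tau_S^2}+\frac{k}{nh^{d/2}\tau_S}\Big\}.\tag{6}$$

Since $h\asymp\tau_S^{1/\beta}$ and $\tau_S\ge K\rho$, the right side is at most $C/K$. A large $K$ gives (1) with $r=22K\rho$.

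*Step 5: Independence.* Given the data and the variables $M$, the searches for different points are independent. The conditional probability of $\{T_i\in E\}$ is a finite sum over the possible histories of the search. Each term is a product of factors $H_{m_s}(U,V)$ and $1-H_{m_s}(U,V)$, with at most $C$ factors at each level. Its degree on the product of the cube with $\mathbf R$ is therefore at most $C\sum_sm_s$.

For large $K$ we have $m\tau_S\ge1$, so this degree is at most $C_2m$, where $C_2$ depends only on $\beta$ and $d$. By (4), $c_1$ can be fixed so that $k'C_2m\le D$. Lemma 3 then gives independence within each block, under every distribution. Different blocks are independent, and part (i) follows.

*Step 6: Approximate independence.* Repeat Steps 2–4 with the last term of $\rho$ deleted. This time use independent Poisson block sizes of mean $n/(2B)$, and replace $H_{m_s}(U,V)$ by $\mathbf 1\{U>V\}$.

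With an unlimited supply of observations, the data in different cubes and blocks would be independent, and so would the estimators. The last terms of (5) and (6) are absent. More than $n$ observations are needed with probability at most $\exp\{-n(\log2-1/2)\}\le e^{-n/6}$, and in that case we output zeros. As $n\ge K^2$, the bound (1) still holds for large $K$. This proves part (ii). ∎

Thus exact independence preserves the usual minimax rate if and only if

$$k=O\big(\min\{n^{d/(2\beta+d)},\sqrt n\}\big).$$

For twice differentiable curves of one variable, the rate is $n^{-2/5}+\sqrt{k/n}$, whereas sample splitting gives $(k/n)^{2/5}$. For $\beta=1$, $d=4$ and $k\asymp n^{2/3}$, the error $n^{-1/6}$ is attainable with exponentially small dependence, but exact independence forces the error $n^{-1/9}$.

The second theorem returns to the estimator of [16]. Call $T_1,\dots,T_k$ *equivalent to the kernel estimators at $P$* if

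$$\max_i\Pr\nolimits_P\big\{\sqrt N\,|T_i-q_n(x_i)|>\eta\big\}\to0\quad\text{for every }\eta>0.\tag{7}$$

By Lemma 5, each $\sqrt N(T_i-q_i)$ is then asymptotically normal with variance $\sigma_i^2/f_i^2$, which is the variance found in [16].

**Theorem 4.**

i. Under Conditions 3, 4 and 6, if $k=o(\sqrt n)$, there are exactly independent estimators satisfying (7) at every $P$ for which Conditions 1, 2 and 5 hold.

ii. Let $T_1,\dots,T_k$ be exactly independent on the class defined by Conditions 1 and 2. If (7) holds at a single $P$ for which Conditions 1–5 hold, then $k=o(\sqrt n)$.

**Proof.** (i) Let $m=\lceil n^{3/4}/\sqrt k\rceil$ and $D=2mk$. Then $m/\sqrt n\to\infty$ and $D=o(n)$. Draw $M$ from Lemma 2 with $\varepsilon\to0$, and put

$$w_{ij}=\frac{\phi((x_i-X_j)/a)\mathbf 1\{X_j\in I_i\}}{n\|\phi\|_\infty},\qquad W_i=\sum_{j\le M}w_{ij},\qquad U_i(y)=\sum_{j\le M}w_{ij}\Phi\Big(\frac{y-Y_j}a\Big).$$

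With independent uniform variables $\omega_i$ on $(0,1)$, define

$$T_i=\inf\{y:H_m(U_i(y),\alpha W_i)\ge\omega_i\}.\tag{8}$$

The function of $y$ in (8) is continuous and nondecreasing. Given the data and $M$, the $T_i$ are therefore independent, and $\{T_i\le y\}$ has probability $H_m(U_i(y),\alpha W_i)$. This has degree at most $2m$ on $I_i\times\mathbf R$. Lemma 3, applied to each subset of the indices, proves exact independence.

Now fix a sequence $i=i_n$ and a real $z$, and let $y=q_i+z/\sqrt N$. By Lemma 5(ii),

$$U_i(y)-\alpha W_i=\frac{\sqrt{a/n}}{\|\phi\|_\infty}\{\xi+f_iz+o_p(1)\}.$$

Also $U_i(y)\le W_i=O_p(a)$, and $|\xi+f_iz|$ is bounded away from zero in probability. Hence

$$m\big|\sqrt{U_i(y)}-\sqrt{\alpha W_i}\big|\ge\frac m{\sqrt n}\cdot\frac{|\xi+f_iz+o_p(1)|}{2\|\phi\|_\infty\sqrt{W_i/a}}\xrightarrow{p}\infty.$$

By Lemma 4, the events $\{T_i\le y\}$ and $\{\xi+f_iz\ge0\}$ differ with probability $o(1)$. Lemma 5(iii) gives $\sqrt N(T_i-q_n(x_i))=o_p(1)$. The sequence $i_n$ was arbitrary, so (7) follows.

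(ii) Finite mixtures of bivariate normal densities satisfy Conditions 1 and 2, and they are $L^1$-dense among all densities. Independence passes to total variation limits. So the $T_i$ are independent under every distribution that has a density.

Suppose that $k\ge c_0\sqrt n$ along a subsequence, with $c_0>0$. Apply Lemma 1 at $P$, taking $e_i$ to be $\psi_{q_i}$ standardized to mean zero and variance one. Choose $i=i_n$ with $\nu_i\le\sqrt n/c_0$. Lemma 5(i) gives

$$\|e_i\|_\infty=O(a^{-1/2})=o(\sqrt n),\qquad \xi=(\sigma_i+o(1))\,n^{-1/2}\sum_je_i(Z_j)+o(1),$$

with nonrandom remainders.

Fix $s$ and put $\theta=s/(2\sqrt n)$. Then

$$\int(\cos\theta+e_i\sin\theta)^4dP\le1+6\theta^2+4|\theta|^3\|e_i\|_\infty+\theta^4\|e_i\|_\infty^2=1+O(1/n).$$

By the Cauchy–Schwarz inequality, events whose probability tends to zero under $P$ have the same property under $P_{i,\theta}$. By (7) and Lemma 5, this applies to the symmetric difference of $\{T_i\le q_i\}$ and $\{\xi\ge0\}$.

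Under $P_{i,\theta}$, the mean of $e_i$ is $\sin2\theta+\sin^2\theta\int e_i^3\,dP=(s+o(1))/\sqrt n$. Its variance tends to one, since $dP_{i,\theta}/dP\to1$ uniformly. Theorem 2 gives

$$G_n(s):=\Pr\nolimits_{P_{i,\,s/(2\sqrt n)}}\{T_i\le q_i\}\longrightarrow\mathcal N(s),$$

where $\mathcal N$ is the standard normal distribution function.

Lemma 1 gives $|G_n^{(r)}|\le c_0^{-r}$ for every $r\ge1$. These bounds pass to the $r$th difference quotients, and hence to the derivatives of the limit. Thus, for every $r\ge1$,

$$\frac{1\cdot3\cdots(2r-1)}{\sqrt{2\pi}}=|\mathcal N^{(2r+1)}(0)|\le c_0^{-2r-1}.$$

This is false for large $r$. ∎

A bounded interval holds at most of order $n^\delta$ points with gaps exceeding $2a$. For kernels supported in $[-1,1]$, all of them can therefore be treated when $1/5<\delta<1/2$, which includes the range used in [16]. For $\delta\ge1/2$, the barrier at $\sqrt n$ is reached.

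## 5. Applications

### 5.1 Prediction intervals

In [16], pairs of estimated quantiles serve as prediction intervals. Suppose that $k=o(\sqrt n)$ and that Conditions 1–6 hold at two levels $\alpha_1<\alpha_2$. Apply (8) at both levels, with the same $M$, independent uniform variables, and $D=4mk$.

The conditional joint distribution function of the two endpoints at $x_i$ has degree at most $4m$ on $I_i\times\mathbf R$. By Lemma 3, the $k$ intervals are exactly independent. If future responses at the $x_i$ are independent of one another and of the sample, their coverage indicators are independent Bernoulli variables. By (7) and Lemma 5, their success probabilities tend uniformly to $\alpha_2-\alpha_1$.

### 5.2 Independent subsamples

One may instead want independent sets of observations, to which any local method can then be applied. Let $A_1,\dots,A_k$ be disjoint windows. A *selection rule* returns, for each $i$, an unordered and unlabelled collection $S_i$ of some of the observations in $A_i$. Write $p_i=P(A_i)$.

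**Theorem 5.**

i. If $S_1,\dots,S_k$ are exactly independent, then for every $P$ with all $p_i\in(0,1)$,

$$\sum_{i=1}^k\frac{E|S_i|}{\sqrt{p_i}}\le e\pi n.$$

ii. Let $a=n^{-\delta}$ with $0<\delta<2/3$, and fix $0<c_1<c_2$. For large $n$ there is a rule with exactly independent $S_i$ such that, whenever $c_1a\le p_i\le c_2a$ for all $i$,

$$E|S_i|\ge c\,np_i\min\{1,(k\sqrt a)^{-1}\}.$$

If $k\sqrt a\to0$, the rule can be chosen so that $E|S_i|=(1-o(1))np_i$.

In the setting of (ii), the best average fraction of the local data that can be kept is thus of order $\min\{1,(k\sqrt a)^{-1}\}$. Sample splitting keeps the fraction $1/k$.

**Proof.** (i) Apply Lemma 1 with $e_i$ the standardized indicator of $A_i$, and let $\theta_i=\arcsin\sqrt{p_i}$. Direct calculation gives $P_{i,\theta}(A_i)=\sin^2(\theta+\theta_i)$. For $J\ge1$, therefore,

$$0\le\Pr\nolimits_{P_{i,\theta}}\{|S_i|\ge J\}\le\binom nJ\sin^{2J}(\theta+\theta_i).$$

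So this probability vanishes to order at least $2J$ at $\theta=-\theta_i$. Taylor's theorem and Lemma 1 give

$$\Pr\nolimits_P\{|S_i|\ge J\}\le\frac{(2\nu_i\theta_i)^{2J}}{(2J)!}\le\Big(\frac{e\nu_i\theta_i}{J}\Big)^{2J}.$$

Consequently

$$E|S_i|\le\int_0^\infty\min\{1,(e\nu_i\theta_i/u)^2\}\,du=2e\nu_i\theta_i\le e\pi\nu_i\sqrt{p_i}.$$

Divide by $\sqrt{p_i}$ and use $\sum_i\nu_i\le n$.

(ii) Let $L=\lceil2c_2na\rceil$. For $1\le r\le L$, put

$$m_r=\Big\lceil\frac\pi2\sqrt{n/r}\Big\rceil,\qquad b_r=\frac1r\sin^2\frac{\pi}{2m_r}\le\frac1n,\qquad \gamma_r(s)=\frac{1-\mathsf T_{m_r}(1-2b_rs)}2,$$

where $\mathsf T_m$ is the Chebyshev polynomial of degree $m$. Then $0\le\gamma_r\le1$ on $[0,n]$, $\gamma_r(0)=0$ and $\gamma_r(r)=1$.

Use the first $M$ observations, with $M$ from Lemma 2. In each window, perform the steps $r=L,L-1,\dots,1$ with fresh randomness. If $s$ observations remain unselected at step $r$, then with probability $\gamma_r(s)$ select one of them uniformly. If the window starts with at most $L$ observations, induction shows that at most $r$ remain before step $r$, and that all are selected in the end.

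The conditional probability of $\{S_i\in E\}$ is a sum over the sets of successful steps and over the ordered tuples of selected observations. A failed step contributes the factor $1-\gamma_r(s)$. A successful step contributes the polynomial factor $\gamma_r(s)/s$ and one summation index. Here $s$ is the initial count minus the number of earlier successes. The degree on $A_i$ is thus at most

$$\sum_{r\le L}m_r\le\pi\sqrt{nL}+L\le Cn\sqrt a.$$

If $k\sqrt a\le c_3$ for a small constant $c_3$, Lemma 3 with $\varepsilon=1/2$ gives exact independence. If $k\sqrt a\to0$, we may let $\varepsilon\to0$. Since $L\ge2np_i$, Chebyshev's inequality gives

$$E|S_i|\ge tp_i-np_i\Pr\{\mathrm{Bin}(n-1,p_i)\ge L\}\ge tp_i-1.$$

This proves the claims in both cases.

If $k\sqrt a>c_3$, split the sample into $B\asymp k\sqrt a$ blocks of size $n'=\lfloor n/B\rfloor$, each serving at most $c_3/\sqrt a$ windows. Since $k\le1/(c_1a)$, we have $n'a\ge cna^{3/2}\to\infty$. The preceding rule applies within each block and gives $E|S_i|\ge cn'p_i$. ∎

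## 6. Conclusion

Under Conditions 1–6, the asymptotic independence in [16] can be made exact, with no first-order change in the estimators, at $o(\sqrt n)$ points and no more. On regular grids and over the classes $\mathcal P(\beta,d)$, the cost of exact independence has been determined for all estimators. When $\beta<d/2$, that cost can exceed the cost of independence up to an exponentially small error by a power of $n$. We have not determined the best constants, or whether the same rates are possible without randomization.

## 7. Appendix

**Proof of Lemma 1.** For measurable $E$, define

$$Q_{i,E}(\lambda)=\int\Pr\{T_i\in E\mid z_1,\dots,z_n\}\,dP_\lambda^{\otimes n}.$$

This is a polynomial on $\mathbf R^{2k}$ of degree at most $n$. Let $\nu_i$ be the largest degree of a nonzero $Q_{i,E}$, attained at $E_i$. Such a polynomial exists, because the whole space gives the constant 1.

The polynomial defined in the same way by $\bigcap_i\{T_i\in E_i\}$ also has degree at most $n$. By independence it equals $\prod_iQ_{i,E_i}$ near zero, and hence everywhere. Degrees of nonzero polynomials add under multiplication, so $\sum_i\nu_i\le n$.

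Now $P_{i,\theta}=P_\lambda$ for $\lambda_i=\sin2\theta$, $\lambda_i'=(1-\cos2\theta)/2$, and all other coordinates zero. Hence $\Pr_{P_{i,\theta}}\{T_i\in E\}$ is a trigonometric polynomial of degree at most $2\nu_i$. It lies in $[0,1]$, because every $P_{i,\theta}$ is a probability measure. Apply Theorem 1. ∎

**Proof of Lemma 2.** Condition (2) implies $n\ge64$ and $D\le t/2$. Let $p_s$ be the Poisson probabilities with mean $t$. Let $L_0,\dots,L_D$ be the Lagrange polynomials for the nodes $t,t-1,\dots,t-D$.

Give mass $p_s$ to each $s\in\{0,\dots,n\}$, and add

$$\Delta_j=\sum_{s>n}p_sL_j(s)$$

to the mass at $t-j$. By Lagrange interpolation, the resulting signed measure integrates every polynomial of degree at most $D$ as the Poisson law does. It remains to show that $|\Delta_j|\le p_{t-j}$.

Put $\mu=\varepsilon/8$. For $s>n$,

$$|L_j(s)|\le\frac{(s-t+D)^D}{j!(D-j)!}\le\frac{2^D(s-t+D)^D}{D!}\le(2/\mu)^De^{\mu(s-t+D)}.$$

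The Poisson moment generating function gives

$$\sum_{s>n}p_se^{\mu(s-t)}\le\exp\{-\mu(n-t)+t(e^{2\mu}-1-2\mu)\}\le e^{-\mu\varepsilon n+4\mu^2n}=e^{-\varepsilon^2n/16}.$$

Hence $|\Delta_j|\le(16e/\varepsilon)^De^{-\varepsilon^2n/16}$. On the other hand, $p_{t-j}\ge2^{-D}p_t\ge2^{-D}/(e\sqrt n)$ by Stirling's bound. Since $32e<90$, condition (2) completes the proof. ∎

**Proof of Lemma 3.** Expand the product according to Definition 4. The $A_i$ are disjoint, so all indices in a nonzero term are distinct. The terms of orders $r_1,\dots,r_k$ therefore have total expectation

$$E(M)_{r_1+\dots+r_k}\prod_i\int c_{i,r_i}\,dP^{\otimes r_i}=\prod_i\Big(t^{r_i}\int c_{i,r_i}\,dP^{\otimes r_i}\Big).$$

Summing over the orders proves the factorization. The last assertion follows from $EM=t$ and $E(M)_2=t^2$. ∎

**Proof of Lemma 4.** Let $r=\lfloor(m+2)/3\rfloor$ and $\Lambda(s)=\{\sin(rs/2)/\sin(s/2)\}^6$. Let $\chi$ be the probability density on $[-\pi,\pi]$ proportional to

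$$\int_{|\theta|}^\pi\Lambda(s)\sin s\,ds,$$

extended periodically. It is a nondecreasing polynomial function of $\cos\theta$, of degree $3r-2\le m$.

We have $\Lambda\ge cr^6$ on $[0,1/r]$ and $\Lambda(s)\le\min(r,\pi/s)^6$ on $(0,\pi]$. So a variable $\vartheta$ with density $\chi$ satisfies

$$E|\vartheta|=\frac{\int_0^\pi s^2\Lambda(s)\sin s\,ds}{2\int_0^\pi s\Lambda(s)\sin s\,ds}\le\frac{Cr^2}{r^3}\le\frac Cm.$$

Let $\langle s\rangle$ be the distance from $s$ to $2\pi\mathbf Z$, and let $\theta(u)=2\arcsin\sqrt u$. With an independent copy $\vartheta'$ of $\vartheta$, define

$$H_m(u,v)=\Pr\{\langle\theta(u)+\vartheta\rangle>\langle\theta(v)+\vartheta'\rangle\}.$$

The density of $\langle\theta+\vartheta\rangle$ at $s\in[0,\pi]$ is $\chi(s-\theta)+\chi(s+\theta)$. This is a polynomial of degree at most $m$ in $\cos\theta$. Since $\cos\theta(u)=1-2u$, the function $H_m$ is a polynomial of the required degrees.

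For $\theta,s\in[0,\pi]$ we have $\cos(s+\theta)\le\cos(s-\theta)$, so

$$\frac{d}{d\theta}\Pr\{\langle\theta+\vartheta\rangle\le s\}=\chi(s+\theta)-\chi(s-\theta)\le0.$$

Thus $H_m$ is nondecreasing in $u$.

Finally, $|\langle\theta+\vartheta\rangle-\theta|\le|\vartheta|$ for $\theta\in[0,\pi]$. The error in the lemma is therefore at most $\Pr\{|\vartheta|+|\vartheta'|\ge|\theta(u)-\theta(v)|\}$. Use $|\theta(u)-\theta(v)|\ge2|\sqrt u-\sqrt v|$ and Markov's inequality. ∎

**Proof of Lemma 5.** The densities $f$ and $g$ are Lipschitz and integrable, hence bounded. Condition 5 and the Lipschitz property of $f$ bound $g(x_i)$ away from zero. This gives the bounds on $\sigma_i$.

i. Put $\Gamma(x,y)=\int_{-\infty}^yf(x,v)\,dv-\alpha g(x)$, so that $\Gamma(x_i,q_i)=0$. Taylor's theorem and Conditions 1–3 give, uniformly in $i$,

$$E\psi_y=a\iint\phi(u)\phi(v)\Gamma(x_i-au,y-av)\,du\,dv=a\big\{f_i(y-q_i)+O\big(a^2+(y-q_i)^2\big)\big\}.\tag{9}$$

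Replacing $\Phi((q_i-Y)/a)$ by $\mathbf 1\{Y\le q_i\}$ changes $E\psi_{q_i}^2$ by $O(a^2)$. The resulting second moment is

$$a\int\phi^2(u)\big\{(1-2\alpha)\Gamma(x_i-au,q_i)+\alpha(1-\alpha)g(x_i-au)\big\}du=a\sigma_i^2+O(a^2).$$

Since $N\to\infty$ and $\sqrt N a^2\to0$, Theorem 2 gives the normal limit.

ii. The difference $\psi_y-\psi_{q_i}$ is bounded and has constant sign. By (9),

$$E(\psi_y-\psi_{q_i})^2\le C|E\psi_y-E\psi_{q_i}|=O(a/\sqrt N).$$

So $N^{-1/2}\sum_{j\le n}(\psi_y-\psi_{q_i})(Z_j)$ has mean $f_iz+o(1)$ and variance $O(N^{-1/2})$. This proves the first expansion.

Conditioning on $M$ shows that $N^{-1/2}\sum_{M<j\le n}\psi_y(Z_j)$ has second moment at most $C\,E(1-M/n)$, which tends to zero. The normalized contribution of the observations with $X_j\notin I_i$ tends to zero in $L^1$, by Condition 6 and the boundedness of $g$.

iii. The variables $-\xi/f_i$ are tight. Apply the hypothesis at the points of a finite grid, with arbitrarily small mesh, in an arbitrarily large interval. This gives the expansion. For $T=q_n(x_i)$, the hypothesis follows from (i), (ii) and the identity $\{q_n(x_i)\le y\}=\{\sum_j\psi_y(Z_j)\ge0\}$. ∎
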